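\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pitil}{\tilde{\pi}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Eff}{\mathsf{Eff}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\nbar}{\bar{n}}
\newcommand{\Kbar}{\bar{K}}
\newcommand{\md}{\mathrm{d}}

\title{\bf A nearly quadratic gap between the Apogee to Apogee Path Sampler and Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
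\maketitle

\begin{abstract}
The Apogee to Apogee Path Sampler (AAPS) replaces the integration time of Hamiltonian Monte Carlo (HMC) by a number, $K$, of local maxima of the potential along the leapfrog path. In experiments it is about as efficient as HMC. We show that this can fail by a polynomial factor on a log-concave target. For every $\eta>0$ and all large $\kappa$ we construct a smooth, strongly log-concave target, with condition number and dimension at most $\kappa$, on which AAPS needs at least $\kappa^{1-\eta}$ leapfrog steps per effective sample for every step size, every fixed or independently randomised $K$, and every weight function. On the same target, Metropolis-adjusted HMC with a uniformly random number of steps needs at most $\kappa^{1/2+\eta}$. Both samplers use the identity mass matrix, and AAPS uses its usual fixed threshold on the energy error. The gap arises because apogees can be far more frequent in one part of a log-concave target than in another.
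\end{abstract}

\section{Introduction}
\label{sec.intro}

Hamiltonian Monte Carlo \citep[HMC;][]{Duane,Neal} explores a density $\pi(x)\propto\exp\{-U(x)\}$, $x\in\mathbb{R}^d$, by drawing a momentum and following a leapfrog approximation to Hamiltonian dynamics. Its appeal is clearest when
\begin{equation}
\label{eq.class}
I\preceq\nabla^2U(x)\preceq\kappa I\quad\mbox{for all }x
\end{equation}
with $\kappa$ large. Given steps of size $\kappa^{-1/2}$, a diffusive sampler needs about $\kappa$ of them to travel a unit distance, whereas a Hamiltonian path needs about $\kappa^{1/2}$. With a suitably randomised integration time this acceleration has been proved for the exact dynamics \citep{LuWang,EberleLorler,Mitra}, for the leapfrog algorithm on Gaussian targets \citep{Apers} and, with further factors that depend on the dimension and on third derivatives, on other targets satisfying \eqref{eq.class} \citep{BouRabee}.

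The right integration time is rarely known. The Apogee to Apogee Path Sampler (AAPS) of \citet{AAPS} instead counts \emph{apogees}, the local maxima of $U$ along the path. Apogees cut the path into segments; AAPS builds $K+1$ consecutive segments and proposes one of their points according to a weight function. In the experiments of that article a well-tuned AAPS is always within a factor of two of the best version of HMC. A limit theorem for product targets gives a single rate at which apogees occur, so that choosing $K$ is much like choosing a time. The authors also suggest several other weight functions and ways of moving within the path. It is natural to ask whether some such choice makes AAPS comparable with HMC on every target satisfying \eqref{eq.class}.

We show that none does. Theorem \ref{thm.main} gives a target on which HMC costs at most $\kappa^{1/2+\eta}$ leapfrog steps per effective sample and AAPS costs at least $\kappa^{1-\eta}$, essentially the diffusive cost. The theorem concerns the implemented algorithms, with the identity mass matrix and a fixed threshold on the energy error in AAPS, and it uses the efficiency measure of \citet{AAPS}. The step size, the distribution of $K$ and the weight function may all be chosen with full knowledge of the target, whose dimension grows with $\kappa$.

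Making apogees frequent would not be enough, since the user can increase $K$. Our target has a region in which apogees are frequent and a set of paths on which they are rare, each with probability bounded away from zero. A small $K$ makes the chain slow in the former, and a large $K$ makes it expensive on the latter. The difficulty is to arrange this with a convex potential, and at every step size.

To our knowledge this is the first lower bound on the cost of an optimally tuned AAPS. \citet{GIST} place the algorithm in a general class of locally adaptive samplers and recover its reversibility. The closest negative result is that of \citet{Ober}, who shows that the no U-turn sampler selects paths too short for acceleration on some two-scale Gaussians, at certain step sizes. For HMC itself, \citet{LST} and \citet{BouRabee} prove lower bounds in which the target is chosen after the step size. In the latter, instability in several fast coordinates blocks a slow coordinate, and we use the same principle to exclude large step sizes. Our upper bound for HMC does not follow from that of \citet{BouRabee}, which contains a term $\sqrt{\kappa d}$. We prove it by combining backward error analysis with a leapfrog version of the Poisson-equation and Bochner arguments used for the exact dynamics by \citet{LuWang} and \citet{EberleLorler}.

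Section \ref{sec.samplers} sets out the two samplers and the measure of efficiency. Section \ref{sec.main} states the theorem, constructs the target and deduces the theorem from four propositions, which are proved in the appendices. Section \ref{sec.discussion} discusses what remains open.

\section{Hamiltonian Monte Carlo and AAPS}
\label{sec.samplers}

\subsection{The leapfrog step and HMC}

Let $z=(x,p)$, $H(z)=U(x)+|p|^2/2$ and $\pitil(z)\propto\exp\{-H(z)\}$. The leapfrog step $\Phi_\epsilon(x,p)=(x',p')$ is
\[
x'=x+\epsilon p-\tfrac{\epsilon^2}{2}\nabla U(x),\qquad
p'=p-\tfrac{\epsilon}{2}\{\nabla U(x)+\nabla U(x')\}.
\]
It preserves volume and its inverse is $\Phi_{-\epsilon}$. An iteration of either sampler starts from the current position $x_0$ and a fresh $p_0\sim\mathsf{N}(0,I)$, and we write $z_l=(x_l,p_l)=\Phi_\epsilon^l(z_0)$, $l\in\mathbb{Z}$. Unless stated otherwise, $z_0\sim\pitil$. A change of variables shows that
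\begin{equation}
\label{eq.transfer}
\Prob(z_0\in A,\ z_l\in B)\le 2\pitil(B)
\quad\mbox{if }H(z_l)-H(z_0)\le\log 2\mbox{ for all }z_0\in A.
\end{equation}

By \emph{randomised HMC} we mean the algorithm that draws $L$ uniformly from $\{1,\dots,\lceil4/\epsilon\rceil\}$ and moves to $x_L$ with probability $1\wedge\exp\{H(z_0)-H(z_L)\}$.

\subsection{Apogee samplers}

Let $D_l=p_l\cdot\nabla U(x_l)$; under \eqref{eq.class}, almost surely no $D_l$ is zero. There is an \emph{apogee} between steps $l$ and $l+1$ if $D_l>0>D_{l+1}$, and a \emph{segment} is the set of points between consecutive apogees. AAPS computes $K+1$ consecutive segments, among which that of $z_0$ has a uniformly random place. If the range of $H$ on this path reaches a threshold $\Delta$, which is $1000$ in \citet{AAPS}, the chain stays where it is. Otherwise a point $z'$ of the path is proposed with probability proportional to a weight $w(z_0,z')$ and is subjected to a Metropolis--Hastings test.

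We use only three properties of this algorithm.
\begin{enumerate}
\item[(P1)] The chain of positions is reversible with respect to $\pi$.
\item[(P2)] The next position is $x_l$ for some $l$, possibly $0$, such that there are at most $K$ apogees between steps $0$ and $l$, and $|H(z_i)-H(z_0)|<\Delta$ for all $i$ from $0$ to $l$.
\item[(P3)] Integration does not stop until the computed part of the orbit contains $K+1$ apogees, or two points whose energies differ by at least $\Delta$.
\end{enumerate}
We call any algorithm with these properties an \emph{apogee sampler}. We extend the term to mixtures in which $\epsilon$ and $\Delta$ are fixed and $K$ is drawn afresh at each iteration, independently of $z_0$. Every weight function is allowed, as is any other reversible rule for moving within the path.

\subsection{Efficiency}

For a stationary, reversible chain $X_0,X_1,\dots$, the asymptotic variance and the Dirichlet form are
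\[
V_f=\lim_{n\to\infty}\frac1n\Var\Big[\sum_{i=1}^nf(X_i)\Big]\in[0,\infty],
\qquad
\cE(f)=\frac12\E\big[\{f(X_1)-f(X_0)\}^2\big].
\]
If $\sigma$ is the spectral measure of $f-\E f$ then $V_f=\int(1+t)/(1-t)\,\sigma(\md t)$, which gives the standard variational formula
\begin{equation}
\label{eq.variational}
V_f+\Var_\pi[f]=2\sup_{g\in L^2(\pi)}\frac{\Cov_\pi[f,g]^2}{\cE(g)}.
\end{equation}
Let $\nbar$ be the expected number of leapfrog steps in an iteration, and let $f_i$ be the $i$th coordinate function. The effective sample size per leapfrog step in the worst coordinate is
\begin{equation}
\label{eq.eff}
\Eff=\frac1{\nbar}\min_{i=1,\dots,d}\frac{\Var_\pi[f_i]}{V_{f_i}},
\end{equation}
with $\Eff=0$ if $\nbar=\infty$. This is the quantity estimated in the experiments of \citet{AAPS}.

\section{A target on which no choice of $K$ is efficient}
\label{sec.main}

\subsection{The main result}

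\begin{theorem}
\label{thm.main}
Fix $\eta>0$ and $\Delta\in(0,\infty)$. For every sufficiently large $\kappa$ there is a $C^\infty$ potential on $\mathbb{R}^d$, $d\le\kappa$, which satisfies \eqref{eq.class} and for which the following hold with the identity mass matrix.
\begin{enumerate}
\item[(i)] Every apogee sampler with threshold $\Delta$ has $\Eff\le\kappa^{-1+\eta}$. In particular, this is true of AAPS for every $\epsilon>0$, every fixed or independently randomised $K$ and every weight function.
\item[(ii)] For a suitable fixed $\epsilon$, randomised HMC has $\Eff\ge\kappa^{-1/2-\eta}$.
\end{enumerate}
\end{theorem}

Thus, for $\eta<1/4$, HMC is more efficient than the best apogee sampler by a factor of at least $\kappa^{1/2-2\eta}\ge d^{1/2-2\eta}$.

\subsection{The potential}
\label{sec.potential}

Fix a convex $C^\infty$ function $\psi$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and has $\psi'=1$ on $[1,\infty)$. All of its derivatives are bounded, and $t-1\le\psi(t)\le t\psi'(t)\le t$ for $t\ge0$. Fix an integer $m\ge30$, let $k=3m$, and for a large integer $\lambda$ set
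\[
R=\lambda^m,\quad \nu=\lambda R,\quad M_1=\lambda^7,\quad M_2=\lambda^{20},\quad
\epsilon_*=\frac{\lambda^{-18}}{R},\quad \epsilon_H=\frac{\lambda^{-21}}{R}.
\]
The position is $x=(s,y,v)\in\mathbb{R}\times\mathbb{R}^k\times\mathbb{R}^{2\nu^2+1}$. Write $r=|v|$, $q=r-\nu$, $\beta_1(s)=2-s/4$ and $\beta_2(s)=2+s/2$. The potential is $U(x)=U_1(s,y)+G(r)$, where
\begin{align}
U_1(s,y)&=\frac{s^2+|y|^2}{2}+\sum_{j=1}^k\sum_{\pm}\Big[\psi(\pm Ry_j-1)
+\sum_{i=1}^2\psi\big(M_i\{\pm Ry_j-\beta_i(s)\}\big)\Big],
\label{eq.U1}\\
G(r)&=\frac{r^2}{2}+\psi\big(\nu(q+1)+1\big)+\psi\big(\nu(q-1)\big).
\label{eq.G}
\end{align}
Each term involving $\psi$ is a smooth, convex function of $x$. Since $G''=O(\nu^2)$ and $1\le G'(r)/r\le4$, there is a constant $C$, not depending on $\lambda$, with
\begin{equation}
\label{eq.hessian}
I\preceq\nabla^2U\preceq C(M_2R)^2I.
\end{equation}
We call the three kinds of $\psi$ term in \eqref{eq.U1} the \emph{soft wall}, \emph{wall 1} and \emph{wall 2}.

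Informally, the coordinates of $y$ bounce about $R$ times per unit time in a channel whose width is of order $1/R$, while $s$ moves along the channel at unit speed. Near $s=0$, paths of low energy meet only the soft wall. In the zones
\[
Z_1=[5,7]\quad\mbox{and}\quad Z_2=[-7/2,-5/2],
\]
which are the sets $Z_i=\{s:1/4\le\beta_i(s)\le3/4\}$, the much steeper wall $i$ is met first.

The block $v$ decides which bounces count as apogees. For $|q|\le1$ the force $G'(r)\approx2\nu$ is almost cancelled by the centrifugal force. The radius therefore crosses this interval at a speed of order one and turns round abruptly at each end, and its contribution to $\md U/\md t$ resembles a square wave with a height of order $\nu$. A bounce on the soft wall contributes $O(R)\ll\nu$ and is hidden. A bounce on wall 1 contributes about $M_1R\gg\nu$ and creates an apogee. Finally, a step size too large to resolve wall 1 accurately is unstable on wall 2.

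\subsection{Short moves and long paths}
\label{sec.props}

From now on the target is that of Section \ref{sec.potential} and $\lambda$ is sufficiently large. Constants $c,C>0$ depend only on $m$, $\psi$ and $\Delta$. We write $a\lesssim b$ or $a=\Otil(b)$ for $|a|\le C(\log\lambda)^Cb$.

Let $g_i(x)$ be the distance from $s$ to the complement of $Z_i$. The following lemma, proved in Appendix \ref{app.variance}, says that slow movement in either zone is visible in the asymptotic variance of the coordinate $s$.

\begin{lemma}
\label{lem.variance}
Every $\pi$-reversible chain has $V_s\ge c/\cE(g_i)$ for $i=1,2$.
\end{lemma}

For an apogee sampler let $\Kbar=\E[\min(K+1,R)]$. The next four results are proved in Appendix \ref{app.proofs}.

\begin{proposition}
\label{prop.short}
Every apogee sampler with $\epsilon\le\epsilon_*$ has $\cE(g_1)\lesssim\lambda^2\Kbar/R$.
\end{proposition}

\begin{proposition}
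\label{prop.long}
Every apogee sampler with $\epsilon\le\epsilon_*$ has $\nbar\ge c\nu\Kbar$.
\end{proposition}

\begin{proposition}
\label{prop.large}
Every apogee sampler with $\epsilon>\epsilon_*$ has $\cE(g_2)\lesssim\lambda^2/R^2$.
\end{proposition}

\begin{proposition}
\label{prop.hmc}
Randomised HMC with $\epsilon=\epsilon_H$ has $V_f\le C\,\Var_\pi[f]$ for every linear function $f$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By strong convexity, $\Var_\pi[s]\le1$. Lemma \ref{lem.variance} therefore gives $\Eff\le C\cE(g_i)/\nbar$ for $i=1,2$. If $\epsilon\le\epsilon_*$ then $\Kbar$ cancels between Propositions \ref{prop.short} and \ref{prop.long}, leaving $\Eff\lesssim\lambda/R^2$. If $\epsilon>\epsilon_*$ then Proposition \ref{prop.large} and $\nbar\ge1$ give $\Eff\lesssim\lambda^2/R^2$. So every apogee sampler has $\Eff\lesssim\lambda^{2-2m}$. By Proposition \ref{prop.hmc}, randomised HMC has $\Eff\ge c\epsilon_H=c\lambda^{-m-21}$.

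Take $\lambda=\lfloor\kappa^{1/(2m+41)}\rfloor$. For large $\kappa$, \eqref{eq.hessian} implies \eqref{eq.class}, and $d=2\nu^2+k+2\le\kappa$. Both claims follow if $m$ has been chosen so that
\[
\frac{2m-2}{2m+41}>1-\eta
\quad\mbox{and}\quad
\frac{m+21}{2m+41}<\frac12+\eta.\qedhere
\]
\end{proof}

\begin{remark}
The example need not show up in the marginal variances. We may rotate $(y,v)$ so that all of its coordinates have the same variance, which is then $1/2+o(1)$. Theorem \ref{thm.main} still holds, because (P1)--(P3) are unaffected by rotations, part (i) uses only the coordinate $s$, and Proposition \ref{prop.hmc} covers all linear functions.
\end{remark}

\section{Discussion}
\label{sec.discussion}

The comparable performance of AAPS and HMC in experiments cannot be turned into a guarantee for strongly log-concave targets. The obstruction lies in how the path is built. It is therefore shared by the Mahalanobis and function-specific weights, and by the delayed rejection, that \citet{AAPS} suggest as extensions, and it survives any independent randomisation of $K$.

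We expect that a quadratic gap is the most that counting apogees can cost on such targets. Every segment contains at least two points, so a $K$ of order $1/\epsilon$ covers a unit of time, and heuristically a segment contains at most about $1/\epsilon$ points. We have not proved a matching upper bound for AAPS.

The theorem is asymptotic. Its constants deteriorate quickly as $\eta\downarrow0$ and its dimension is close to $\kappa$, so it does not conflict with the published experiments. It also leaves some remedies open: a mass matrix fitted to the target, a step size that varies between iterations, non-reversible variants, and a $K$ that depends on the state, as the framework of \citet{GIST} permits. The last of these addresses the cause directly, since on our target a large $K$ is needed in one region and is wasteful in another.

\appendix

\section{Properties of the target}
\label{app.target}

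A quantity is \emph{negligible}, written $\negl$, if it is $O(\lambda^{-a})$ for every $a$. We write the momentum as $p=(\dot s,\dot y,\dot v)$. The blocks $(s,y)$ and $v$ are independent under $\pi$ and evolve separately under the leapfrog step.

\subsection{Proof of Lemma \ref{lem.variance}}
\label{app.variance}

\begin{proof}
Let $u=Ry$. By dominated convergence, as $\lambda\to\infty$ the law of $(s,u)$ converges, in total variation and with all moments, to the law with density proportional to
\begin{equation}
\label{eq.limit}
e^{-s^2/2}\prod_{j=1}^ke^{-\psi(|u_j|-1)}\,1\big(|u_j|<\min\{\beta_1(s),\beta_2(s)\}\big).
\end{equation}
The limiting density of $s$ is $e^{-s^2/2}$ times a function which is positive exactly on $(-4,8)$, increases up to $0$ and decreases thereafter. It is thus a mixture of standard Gaussians truncated to intervals containing $0$, so its second moment is at most $1$ and its mean lies in $[-1,1]$. Each $Z_i$ lies inside $(-4,8)$ and on one side of $[-1,1]$, whence $|\Cov_\pi[s,g_i]|\ge c$. By \eqref{eq.variational}, $V_s+1\ge c/\cE(g_i)$.

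It remains to show that $V_s\ge c$. The limiting law of $s$ is not symmetric about any point, since its unique mode is not the midpoint of its support. So, with $f=s-\E s$, the laws of $f$ and $-f$ have different limits, and $\E[\{f(X_0)+f(X_1)\}^2]\ge c$ for every coupling of $X_0,X_1\sim\pi$. Finally,
$V_s\ge\frac12\int(1+t)\,\sigma(\md t)=\frac14\E[\{f(X_0)+f(X_1)\}^2]$.
\end{proof}

\subsection{Typical states}

Let $\Lambda=(\log\lambda)^4$, $\dot r=v\cdot\dot v/r$ and $J^2=r^2(|\dot v|^2-\dot r^2)$. The leapfrog step consists of two radial kicks and a free flight, so it conserves the angular momentum $J$ exactly. Define $\zeta$ by $J^2=2\nu^4(1+\zeta/\nu)$, let $G_J(r)=G(r)+J^2/(2r^2)$, and set
\[
H_1=U_1(s,y)+\frac{\dot s^2+|\dot y|^2}{2},
\qquad
H_2=\frac{\dot r^2}{2}+G_J(r)-G_J(\nu).
\]
Then $H=H_1+H_2+G_J(\nu)$, and the last term is constant along an orbit.

From \eqref{eq.G}, $G'(r)=r+\nu\theta(q)$, where $\theta$ is non-decreasing and equals $0$ for $q\le-1-1/\nu$, $1$ for $|q|\le1$ and $2$ for $q\ge1+1/\nu$. For $|q|\le3$ and $|\zeta|\le\sqrt\Lambda$ we have $J^2/r^3=2\nu+2\zeta-6q+o(1)$, so
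\begin{equation}
\label{eq.GJ}
G_J'(r)=7q-2\zeta+\nu\{\theta(q)-1\}+o(1).
\end{equation}
Define
\[
\cT(a)=\{z:\ H_1\le a,\ H_2\le a,\ |\zeta|\le\sqrt\Lambda\}.
\]
When $|\zeta|\le\sqrt\Lambda$, \eqref{eq.GJ} and the convexity of $G_J$ give $G_J(r)-G_J(\nu)\ge-C\sqrt\Lambda+\frac\nu2(|q|-1-1/\nu)_+$. Hence, on $\cT(3\Lambda)$,
\begin{equation}
\label{eq.bounds}
|q|\le2,\qquad|\dot v|\le2\nu,\qquad|\dot r|+|s|+|\dot s|+R|y|+|\dot y|\lesssim1.
\end{equation}

Write $|\dot v|^2-\dot r^2=2\nu^2+2\nu\xi$. Under $\pitil$ this is a $\chi^2_{2\nu^2}$ variable, $\dot r$ is standard Gaussian, and $q$, $\dot r$ and $\xi$ are independent. In particular, $\xi$ is asymptotically standard Gaussian and has uniformly exponential tails. Since $1+\zeta/\nu=(1+q/\nu)^2(1+\xi/\nu)$,
\begin{equation}
\label{eq.zeta}
\zeta=2q+\xi+o(1)\quad\mbox{when }|q|\le2\mbox{ and }|\xi|\le\sqrt\Lambda.
\end{equation}

\begin{lemma}
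\label{lem.typical}
$\Prob(|q|>1)\le C/\nu$, and $\Prob\{z_0\notin\cT(\Lambda-1)\}$ is negligible.
\end{lemma}

\begin{proof}
The log-density of $q$ has the decreasing derivative $2\nu^2/r-G'(r)$, which equals $-3q+\nu\{1-\theta(q)\}+o(1)$ for $|q|\le3$. So the density is at most $C$, and it decays at rate at least $\nu$ for $|q|\ge1+1/\nu$. Thus $\Prob(|q|>1+t/\nu)\le Ce^{-t}/\nu$ for $t\ge0$.

Off an event of negligible probability, $|q|\le1+\sqrt\Lambda/\nu$, $|\xi|\le\sqrt\Lambda/2$ and $\dot r^2\le\Lambda$. Then \eqref{eq.zeta} and \eqref{eq.GJ} give $|\zeta|\le\sqrt\Lambda$ and $H_2\le\Lambda/2+C\sqrt\Lambda$. Lastly, $H_1$ is convex on $\mathbb{R}^{2k+2}$ with $H_1(0)=0$, so $H_1(z/2)\le H_1(z)/2$. This gives $\E[e^{H_1/2}]\le4^{k+1}$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Conservation of energy}

We use the following standard fact from backward error analysis \citep[Sections III.4, III.5, IX.4 and IX.8]{HLW}. For all positive integers $n$ and $N$ there are $N'$, $C'$ and $h_0>0$ with this property. Let $A$ and $B$ be smooth on an open set $O\subset\mathbb{R}^{2n}$, with all partial derivatives of orders $1,\dots,N'$ bounded by $1$. Let $S_h$ be the composition of the Hamiltonian flows of $B$, $A$ and $B$ for times $h/2$, $h$ and $h/2$. Then for $0<h\le h_0$ there is a function $H_h$ on $O$ with
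\begin{equation}
\label{eq.bea}
|H_h-A-B|\le C'h^2
\quad\mbox{and}\quad
|H_h(S_hz)-H_h(z)|\le C'h^{N+1},
\end{equation}
the latter whenever $O$ contains the open unit ball about $z$. Here $H_h$ is a truncated Baker--Campbell--Hausdorff series, whose coefficients are iterated Poisson brackets of $A$ and $B$.

\begin{lemma}
\label{lem.energy}
Let $z_0\in\cT(2\Lambda)$ and $|l|\epsilon\le R$. If $\epsilon\le\epsilon_H$ then $|H_i(z_l)-H_i(z_0)|\le1/\lambda$ for $i=1,2$. The same holds for $\epsilon\le\epsilon_*$ if wall 2 is deleted from both the dynamics and $H_1$.
\end{lemma}

\begin{proof}
Let $\Omega=M_2R$ in the first case and $\Omega=M_1R$ in the second, so that $\epsilon\Omega\le1/\lambda$ and $\nu\le\Omega$. Multiply positions and time by $\Omega$. On the first block the leapfrog step becomes $S_{\epsilon\Omega}$ with $A=(\dot s^2+|\dot y|^2)/2$ and $B=U_1$. For fixed $J$, free flight moves $(r,\dot r)$ by the exact flow of $A=\dot r^2/2+J^2/(2r^2)$. So the leapfrog step acts on $(\Omega q,\dot r)$ as $S_{\epsilon\Omega}$ with this $A$ and $B=G(r)$. Neither phase space has a dimension that depends on $\lambda$.

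For either block, let $O$ be the unit neighbourhood of $\{H_i\le3\Lambda\}$ in the new variables. By \eqref{eq.U1}, \eqref{eq.G} and \eqref{eq.bounds}, the derivatives of $A$ and $B$ of orders $1,\dots,N'$ are bounded on $O$ by some $b$ with $1\le b\lesssim1$. Apply \eqref{eq.bea} to $A/b$ and $B/b$, with $h=b\epsilon\Omega\lesssim1/\lambda$ and $N=2m+22$. Provided that the earlier points of the orbit have $H_i\le3\Lambda$,
\[
|H_i(z_l)-H_i(z_0)|\lesssim h^2+(R/\epsilon)h^{N+1}\lesssim\lambda^{-2}+R\Omega\lambda^{-N}\lesssim\lambda^{-2}.
\]
The result follows by induction on $|l|$.
\end{proof}

\section{Proofs of the propositions in Section \ref{sec.props}}
\label{app.proofs}

Both $\cE$ and $\nbar$ are linear in the distribution of $K$, so in the first three proofs we take $K$ to be fixed. Let $s'$ be the value of $s$ after one iteration. The function $g_i$ is $1$-Lipschitz in $s$, takes values in $[0,1]$ and vanishes outside $Z_i$, so reversibility gives
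\begin{equation}
\label{eq.local}
\cE(g_i)\le\E\big[\min(1,|s'-s_0|^2)\,1(s_0\in Z_i)\big].
\end{equation}

\subsection{Proof of Proposition \ref{prop.short}}

\begin{proof}
The claim is trivial if $K+1>R/\lambda^2$, so suppose otherwise. Let $\Omega=M_1R$, so that
\[
\epsilon\Omega\le\lambda^{-11}\quad\mbox{and}\quad\epsilon\Omega^2\le\lambda^{-4}R.
\]
Let $n=\lceil7\lambda/(R\epsilon)\rceil$. Suppose that $z_0\in\cT(\Lambda)$ and $s_0\in Z_1$, and consider the steps $|l|\le(K+1)n$.

First delete wall 2. By Lemma \ref{lem.energy}, $H_1$ and $H_2$ stay below $\Lambda+1$, so the bounds \eqref{eq.bounds} hold and
\begin{equation}
\label{eq.smove}
|s_l-s_0|\lesssim|l|\epsilon\lesssim(K+1)\lambda/R\le1/\lambda.
\end{equation}
Hence $1/8\le\beta_1(s_l)\le7/8$ and $R|y_{j,l}|\le\beta_1(s_l)+(\Lambda+2)/M_1<1$. The orbit therefore meets neither the soft wall nor wall 2, and it is also the orbit for the full potential. Along it $U_1=(s^2+|y|^2)/2+W$, where
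\[
W=\sum_{j=1}^kW_j,\qquad W_j=\psi(t_j),\qquad t_j=M_1\{R|y_j|-\beta_1(s)\}\le\Lambda+2.
\]
Divide the steps into the $2(K+1)$ stretches $\{in,\dots,(i+1)n\}$, $-K-1\le i\le K$. We claim that a stretch contains an apogee if some $|\dot y_j|\ge1/\lambda$ at its first step. To prove this, relabel the stretch as $\{0,\dots,n\}$.

\emph{The wall is hit.} By Taylor expansion, one step changes $e_j=\dot y_j^2/2+W_j$ by $\epsilon(\dot s\,\partial_sW_j-y_j\dot y_j)+\Otil(\epsilon^2\Omega^2)$. The total change over the stretch is $\Otil\{n\epsilon(M_1+\epsilon\Omega^2)\}=\Otil(\lambda^{-3})$, so $e_j\ge3/(8\lambda^2)$ throughout. Suppose that $W_j<1/(4\lambda^2)$ whenever $\lambda/R\le l\epsilon\le6\lambda/R$. Then $|\dot y_j|>1/(2\lambda)$ at those steps. Each momentum kick is $\Otil(\lambda^{-11})$, so $\dot y_j$ keeps its sign and $y_j$ moves by at least $\{5/2-o(1)\}/R$. This contradicts $|y_j|<1/R$. So $W\ge1/(4\lambda^2)$ at some step $l_1$ in this range.

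\emph{Contact is brief.} Since $y_{l+1}-2y_l+y_{l-1}=-\epsilon^2\nabla_yU_1(x_l)$, summation by parts gives
\[
\epsilon\sum_{l=1}^{n-1}y_l\cdot\nabla_yU_1(x_l)
=\frac1\epsilon\Big\{\sum_{l=0}^{n-1}|y_{l+1}-y_l|^2-y_n\cdot(y_n-y_{n-1})+y_0\cdot(y_1-y_0)\Big\}
\lesssim\frac\lambda R.
\]
Also, $t_j>0$ implies $R|y_j|\ge1/8$, so
\[
y\cdot\nabla_yU_1\ge\sum_jM_1R|y_j|\psi'(t_j)\ge\frac{M_1W}{8(\Lambda+2)}.
\]
Thus $\epsilon\sum_{l=1}^{n-1}W(x_l)\lesssim\lambda^{-6}/R$, and the steps with $W>1/(8\lambda^2)$ occupy a total time $\Otil(\lambda^{-4}/R)$. So the stretch contains steps $l_0<l_1<l_2$ with $(l_2-l_0)\epsilon\lesssim\lambda^{-4}/R$ and with $W\le1/(8\lambda^2)$ at both $l_0$ and $l_2$.

\emph{The bounce is an apogee.} We have $D_l-p_l\cdot\nabla W(x_l)=s\dot s+y\cdot\dot y+G'(r)\dot r=\Otil(\nu)$ and $\epsilon\Omega^2\le\nu$. Hence $W(x_{l+1})-W(x_l)=\epsilon D_l+\Otil(\epsilon\nu)$, and
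\[
\epsilon\sum_{l=l_0}^{l_1-1}D_l\ge\frac1{8\lambda^2}-\Otil(\lambda^{-3})>0,
\qquad
\epsilon\sum_{l=l_1}^{l_2-1}D_l\le-\frac1{8\lambda^2}+\Otil(\lambda^{-3})<0.
\]
A positive $D_l$ therefore precedes a negative one, which proves the claim.

Under $\pitil$, the probability that every $|\dot y_j|<1/\lambda$ is at most $\lambda^{-k}=R^{-3}$. By \eqref{eq.transfer}, the probability that $z_0\in\cT(\Lambda)$, $s_0\in Z_1$ and some stretch has no apogee is at most $4(K+1)R^{-3}$. If every stretch has an apogee, (P2) confines the move to $|l|\le(K+1)n$. By \eqref{eq.local}, \eqref{eq.smove} and Lemma \ref{lem.typical},
\[
\cE(g_1)\lesssim\frac{(K+1)^2\lambda^2}{R^2}+\frac{K+1}{R^3}\le\frac{2(K+1)}{R}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop.long}}

\begin{proof}
Let $S$ be the event that, at step $0$,
\[
H_1\le\psi(1/2)/2,\qquad|q|\le1,\qquad|\xi|\le1/2,\qquad8\le\dot r\le9.
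\]
The four conditions are independent. By \eqref{eq.limit} and Lemma \ref{lem.typical}, $\Prob(S)\ge c$. On $S$ we have $|\zeta|\le3$ and $z_0\in\cT(\Lambda)$. We work on $S$, with $|l|\epsilon\le R$.

With wall 2 deleted, Lemma \ref{lem.energy} gives $H_1(z_l)\le\psi(1/2)\le1/2$. So $|s_l|\le1$ and $R|y_{j,l}|\le3/2\le\min\{\beta_1(s_l),\beta_2(s_l)\}$. The orbit meets neither wall 1 nor wall 2, and it is the orbit for the full potential. Consequently $|H(z_l)-H(z_0)|\le2/\lambda$ and
\[
D_l=G'(r_l)\dot r_l+O(R).
\]
By \eqref{eq.GJ}, $|G_J'|\le14$ for $|q|\le1$. At any step with $|q_l|\le1$, therefore, $\dot r_l^2/2\ge32-28-1/\lambda$, so $|\dot r_l|\ge2$. Since $G'(r_l)\ge\nu=\lambda R$ there, $D_l$ has the sign of $\dot r_l$. One step changes $\dot r$ by $O(\epsilon\nu)=o(1)$. Hence there is no apogee between steps $l$ and $l+1$ unless $|q_l|>1$ or $|q_{l+1}|>1$.

Let $n=\lfloor c_1\nu\min(K+1,R)\rfloor$, where $c_1\in(0,1)$ is a constant to be chosen; then $n\epsilon\le R$. Let $Y$ be the number of steps $|l|\le n$ with $|q_l|>1$. There are at most $2Y$ apogees between steps $-n$ and $n$. By \eqref{eq.transfer} and Lemma \ref{lem.typical}, $\E[Y1_S]\le Cn/\nu$, so
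\[
\Prob(S,\ 2Y\ge K+1)\le Cc_1\le\Prob(S)/2
\]
for a small enough $c_1$. On the rest of $S$, the steps $|l|\le n$ contain at most $K$ apogees and their energies differ by at most $4/\lambda<\Delta$. By (P3), more than $n$ leapfrog steps are then taken, so $\nbar\ge n\Prob(S)/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.large}}

\begin{proof}
Let $n=\lceil\lambda/(R\epsilon)\rceil\le\lambda^{19}$, and let
\[
B=\{s_0\in Z_2,\ H_1(z_l)\le3\Lambda\mbox{ for }0\le l\le n\}.
\]
We first show that $\Prob(B)\lesssim\lambda^{-k}=R^{-3}$.

If $\epsilon\ge\lambda/R$ then $n=1$, and $B$ requires $R|y_1|\lesssim1$. Given $x_0$, the vector $y_1$ is Gaussian with covariance $\epsilon^2I$, so $\Prob(B)\lesssim(R\epsilon)^{-k}\le\lambda^{-k}$.

Now let $\epsilon<\lambda/R$. Then $n\epsilon\le2\lambda/R$ and $\epsilon M_2\le1$. A step from a point with $H_1\le3\Lambda$ changes $s$ by $\Otil(\epsilon+\epsilon^2M_2)$, so
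\begin{equation}
\label{eq.smove2}
|s_l-s_0|\lesssim\lambda/R\quad\mbox{for }|l|\le n,\mbox{ as long as }H_1\le3\Lambda.
\end{equation}
Write $u=Ry$ and $\beta=\beta_2(s_0)$, and note that $\lambda/R\le1/M_2$. There is then a deterministic $\rho$, with $1/M_2\le\rho\lesssim1/M_2$, such that on $B$ every $|u_{j,l}|\le\beta+\rho<1$, and wall 2 acts on coordinate $j$ only if $|u_{j,l}|\ge\beta-\rho$. The other two walls do not act at all.

Before wall 2 first acts on coordinate $j$, the only force on it is $-y_j$. Up to and including that step, $u_{j,l}$ is thus within $(n\epsilon)^2\le\rho$ of $a_{j,l}=u_{j,0}+l\epsilon R\dot y_{j,0}$. If the wall never acts, this forces $n\epsilon R|\dot y_{j,0}|\le3$. So on $B$, for every $j$,
\begin{equation}
\label{eq.lucky}
|\dot y_{j,0}|\le3/\lambda,
\quad\mbox{or}\quad
\big||a_{j,l}|-\beta\big|\le2\rho\ \mbox{ for some }0\le l\le n.
\end{equation}
Given $s_0\in Z_2$, the $2k$ variables $u_{j,0}$ and $\dot y_{j,0}$ are independent. The density of $u_{j,0}$ is at most $C$, because no wall acts on $|u_j|\le1/4$. The $k$ events \eqref{eq.lucky} are therefore conditionally independent, each with probability at most $C\{1/\lambda+(n+1)\rho\}\lesssim1/\lambda$. This proves the bound on $\Prob(B)$. Reversing the momentum gives the same bound for the event $B^-$ in which $-n\le l\le0$.

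The leapfrog step preserves volume in the second block, so $\E[\exp\{H_2(z_0)-H_2(z_l)\}]=1$. By Markov's inequality and Lemma \ref{lem.typical}, off an event of negligible probability we have $H_2(z_l)\ge H_2(z_0)-\Lambda$ for all $|l|\le n$, and $H_1(z_0)\le\Lambda$. Suppose that these hold, that $s_0\in Z_2$ and that the sampler moves to $x_l$ with $l\ne0$. By (P2), $H_1(z_i)\le2\Lambda+\Delta\le3\Lambda$ for every $i$ from $0$ to $l$ with $|i|\le n$. If $|l|\ge n$ then $B$ or $B^-$ occurs. Otherwise $n\ge2$, so $\epsilon<\lambda/R$ and \eqref{eq.smove2} applies. By \eqref{eq.local}, $\cE(g_2)\lesssim\lambda^2/R^2+R^{-3}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.hmc}}

\begin{proof}
Let $\epsilon=\epsilon_H$, $N=\lceil4/\epsilon\rceil$ and $\Omega=M_2R$, so that $\epsilon\Omega=1/\lambda$. Write $\|\cdot\|$ for the norm of $L^2(\pitil)$. The second block contributes $G''\dot r^2+(G'/r)(|\dot v|^2-\dot r^2)$ to $p^\top\nabla^2U\,p$, so \eqref{eq.bounds} gives
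\begin{equation}
\label{eq.force}
|\nabla U|\lesssim\Omega\quad\mbox{and}\quad p^\top\nabla^2U\,p\lesssim\Omega^2\quad\mbox{on }\cT(3\Lambda).
\end{equation}

For $|t|\le\epsilon$ and $|l|\le N$ let $\Psi=\Psi_{t,l}=\Phi_t\circ\Phi_\epsilon^l$. By Lemma \ref{lem.energy}, $\Psi$ and $\Psi^{-1}$ change each $H_i$ by at most $2/\lambda$ on $\cT(\Lambda)$. Let $T$ be the event $z_0\in\cT(\Lambda)$. The measure $\Prob\{T,\ \Psi(z_0)\in\cdot\}$ then has a density $\varrho$ with respect to $\pitil$ such that, uniformly in $t$ and $l$,
\begin{equation}
\label{eq.density}
\varrho\le1+o(1)\mbox{ everywhere},\qquad\varrho=1+o(1)\mbox{ on }\cT(\Lambda-1).
\end{equation}
Steps 1 and 2 show that, for bounded functions $f$ of the position,
\begin{equation}
\label{eq.weak}
\Var_\pi[f]\le C\cE(f)+\negl\cdot\|f\|_\infty^2.
\end{equation}
In those steps we may assume that $\E f=0$ and $\|f\|>0$, and we write $a\lessapprox b$ for $a\le Cb+\negl\cdot\|f\|_\infty^2$.

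\emph{Step 1: increments along the orbit.} Let $Q(t,l)=\|f\circ\Psi_{t,l}-f\|^2$. Proposals are accepted with probability at least $1/2$ on $T$, so $N^{-1}\sum_{l=1}^NQ(0,l)\lessapprox\cE(f)$. Reversing the momentum shows that $Q(0,-l)=Q(0,l)$. By \eqref{eq.density}, Lemma \ref{lem.typical} and the triangle inequality,
\[
Q(t,l)\lessapprox Q(0,l)+Q(t,0)
\quad\mbox{and, for }l\ge1,\quad
Q(\epsilon,0)\lessapprox Q(0,l)+Q(0,l-1).
\]
Averaging the second bound over $l$ gives $Q(\epsilon,0)\lessapprox\cE(f)$.

Next we compare $Q(t,0)$ with $Q(\epsilon,0)$, through $Q'(t)=\E[\{f(x+tp)-f(x)\}^2]$. By \eqref{eq.force}, the likelihood ratio between $\mathsf{N}(-t\nabla U(x)/2,I)$ and $\mathsf{N}(0,I)$ lies in $[1/2,2]$ off a set of $(x,p)$ which, with $x\sim\pi$, has negligible probability under both laws. So $Q(t,0)\lessapprox Q'(t)\lessapprox Q(t,0)$. With an independent $\hat p\sim\mathsf{N}(0,I)$, put
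\[
p^\pm=\pm\frac{t}{2\epsilon}\,p+\Big(1-\frac{t^2}{4\epsilon^2}\Big)^{1/2}\hat p
\quad\mbox{and}\quad\tilde x=x+tp.
\]
Both $p^\pm$ are standard Gaussian and $x+\epsilon p^+=\tilde x+\epsilon p^-$, so
\[
Q'(t)\le2Q'(\epsilon)+2\E[\{f(\tilde x+\epsilon p^-)-f(\tilde x)\}^2].
\]
On $\cT(\Lambda)$, passing from $x$ to $\tilde x$ changes $s$, $y$ and $r$ by $\Otil(\epsilon)$, so $\pi(x)\le2\pi(\tilde x)$. Changing variables from $x$ to $\tilde x$ for fixed $p$ and $\hat p$ now gives $Q'(t)\lessapprox Q'(\epsilon)$. Combining these bounds,
\begin{equation}
\label{eq.increments}
\frac1{N\epsilon}\sum_{|l|<N}\int_{-\epsilon}^\epsilon Q(t,l)\,\md t\lessapprox\cE(f).
\end{equation}

\emph{Step 2: the Poisson equation.} Let $\cL g=\mathrm{tr}\,\nabla^2g-\nabla U\cdot\nabla g$. As $U$ is smooth and $\nabla^2U\succeq I$, the space $C_c^\infty$ is a core for $\cL$, the spectral gap of $-\cL$ is at least $1$, and Bochner's identity
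\[
\|\cL g\|^2=\E\big[\|\nabla^2g\|_F^2+\nabla g^\top\nabla^2U\,\nabla g\big]
\]
holds on $C_c^\infty$ \citep{BGL}. So we may choose $g\in C_c^\infty$ with $\|\cL g+f\|\le\|f\|/\lambda$, and then $\|g-\E g\|\le\|\cL g\|$. Define
\[
\cA(x,p)=p^\top\nabla^2g\,p-\nabla U\cdot\nabla g,
\qquad
\Gamma(x,p)=|\nabla^2g\,p|+\|\nabla^2g\|_F+(\nabla g^\top\nabla^2U\,\nabla g)^{1/2}.
\]
Given $x$, $\cA$ has mean $\cL g$ and variance $2\|\nabla^2g\|_F^2$. Bochner's identity therefore gives $\|\cA\|+\|\Gamma\|\le C\|f\|$.

Let $z=(x,p)\in\cT(\Lambda+1)$ and $|t|\le\epsilon$, so that $\Phi_t(z)=(x(t),p(t))$ lies in $\cT(3\Lambda)$. With $b(t)=\nabla U(x(t))-\nabla U(x)$, the derivatives of $x(t)$ are $x'(t)=p(t)+tb(t)/2$ and $x''(t)=-\nabla U(x)$. Hence
\[
\frac{\md^2}{\md t^2}g(x(t))=\cA(\Phi_tz)+t\,b^\top\nabla^2g\,p(t)+\frac{t^2}4b^\top\nabla^2g\,b+b\cdot\nabla g,
\]
with all derivatives evaluated at $x(t)$. By \eqref{eq.force} and \eqref{eq.hessian}, $|b|\lesssim\Omega$, $|tb|\lesssim1/\lambda$ and $x'^\top\nabla^2U\,x'\lesssim\Omega^2$. The two middle terms are thus $\Otil\{\Gamma(\Phi_tz)/\lambda\}$. The last term vanishes at $t=0$, and by the Cauchy--Schwarz inequality its derivative is
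\[
x'^\top\nabla^2U\,\nabla g+b^\top\nabla^2g\,x'=\Otil\{\Omega\,\Gamma(\Phi_tz)\}.
\]
On $T$ we may take $z=z_l$ and integrate against $\epsilon-|t|$, to obtain
\[
g(x_{l+1})-2g(x_l)+g(x_{l-1})
=\int_{-\epsilon}^\epsilon(\epsilon-|t|)\cA(\Psi_{t,l}z_0)\,\md t
+\Otil\Big\{\frac\epsilon\lambda\int_{-\epsilon}^\epsilon\Gamma(\Psi_{t,l}z_0)\,\md t\Big\}.
\]
Sum this over $|l|<N$ with the weights $(N-|l|)/(N\epsilon)^2$, multiply by $-1_Tf(x_0)$ and take expectations.

The left side sums to $\{g(x_N)-2g(x_0)+g(x_{-N})\}/(N\epsilon)^2$. Since $N\epsilon\ge4$, \eqref{eq.density} shows that it contributes at most $\{1/4+o(1)\}\|f\|^2$. The error term contributes $o(1)\|f\|^2$. In the main term, the weights $(N-|l|)(\epsilon-|t|)\,\md t/(N\epsilon)^2$ have total mass $1$ and are at most $\md t/(N\epsilon)$. For each $(t,l)$, \eqref{eq.density} and $\E[f\cA]=\E[f\cL g]$ give
\begin{align*}
-\E[1_Tf(x_0)\cA(\Psi z_0)]
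&\ge-\E[\varrho f\cA]-C\|f\|\,Q(t,l)^{1/2}\\
&\ge\{1-o(1)\}\|f\|^2-\negl\cdot\|f\|_\infty\|f\|-C\|f\|\,Q(t,l)^{1/2}.
\end{align*}
Rearranging, dividing by $\|f\|$, squaring, and using Jensen's inequality and \eqref{eq.increments} proves \eqref{eq.weak}.

\emph{Step 3: a crude spectral gap.} We bound the one-step rejection probability uniformly in $x$; bounds of this type appear in \citet{LiuTong} and \citet{Qin}. Let $F$ be the potential of either block. It is convex and its gradient has a Lipschitz constant $a=C\Omega^2$, with $\epsilon^2a\le2$. For one leapfrog step from $x$ to $x'$ in that block let $b=\nabla F(x')-\nabla F(x)$. The standard inequality $F(x')-F(x)\le\nabla F(x')\cdot(x'-x)-|b|^2/(2a)$ and an expansion of the kinetic energy show that the energy of the block increases by at most
\[
\frac\epsilon2\,p\cdot b+\frac{\epsilon^2}8|b|^2-\frac{|b|^2}{2a}\le\frac\epsilon2\,p\cdot b-\frac{|b|^2}{4a}.
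\]
For the first block this is at most $\epsilon^2a(\dot s^2+|\dot y|^2)/4$. For the second, the component of $b$ orthogonal to $v$ is $\epsilon G'(|v'|)/|v'|$ times that of $\dot v$. So $\dot v\cdot b\le|\dot r||b|+4\epsilon|\dot v|^2$, and the increase is at most $\epsilon^2a\dot r^2/4+2\epsilon^2|\dot v|^2$. (At $v=0$, take any direction as radial.) For every $x$ these two bounds have mean $O(\lambda^{-2})$, so the kernel $P_1$ of HMC with $L=1$ rejects with probability $O(\lambda^{-2})$.

The proposal of $P_1$ is $\mathsf{N}(x-\epsilon^2\nabla U(x)/2,\epsilon^2I)$, whose mean is $1$-Lipschitz in $x$. Hence $P_1(x,\cdot)$ and $P_1(\tilde x,\cdot)$ are within $1/2$ in total variation whenever $|x-\tilde x|\le\epsilon/2$. When $\nabla^2U\succeq I$ and $\epsilon\le1$, any $\pi$-reversible kernel with this property has a Dirichlet form of at least $c\epsilon^2\Var_\pi[\cdot]$, by isoperimetry and Cheeger's inequality \citep[see, e.g.,][]{ALPW}. Randomised HMC uses $P_1$ with probability $1/N$, so
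\begin{equation}
\label{eq.crude}
\Var_\pi[g]\le C\epsilon^{-3}\cE(g)\quad\mbox{for all }g\in L^2(\pi).
\end{equation}

\emph{Step 4: truncation.} Let $f$ be a linear function minus its mean. Its law is log-concave, so $\E[f^4]^{1/4}\le C\|f\|$. Let $g$ have mean zero and $\cE(g)=1$. By \eqref{eq.crude}, $\|g\|\le\gamma:=C\epsilon^{-3/2}$. Let $\bar g$ be $g$ truncated at $\pm\gamma^3$. Then $\cE(\bar g)\le1$, and since $\gamma$ is polynomial in $\lambda$, \eqref{eq.weak} gives $\Var_\pi[\bar g]\le C$. By the inequalities of H\"older and Chebyshev,
\[
|\E[f(g-\bar g)]|\le\E[f^4]^{1/4}\,\|g\|\,\Prob(|g|>\gamma^3)^{1/4}\le C\|f\|.
\]
Thus $|\Cov_\pi[f,g]|\le C\|f\|$, and \eqref{eq.variational} gives $V_f\le C\,\Var_\pi[f]$.
\end{proof}

\end{document}
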